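# A Short Convergence Proof for the ADMM-Filter Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Filters can globalize the alternating direction method of multipliers (ADMM) on nonconvex problems with nonlinear constraints. Baraldi, Leyffer, and Wild proposed such a method and derived its convergence theorem from the theory of augmented Lagrangian filters. We give a short, self-contained analysis based on one inequality: a filter bounds the cube of the accumulated constraint violation in terms of the accumulated squared first-order error. For a bounded penalty parameter, this yields the stated conclusion and also convergence of the multipliers. For an unbounded penalty parameter, the stated conclusion about every limit point is false, and we prove it for a subsequence under explicit conditions.

**Keywords** ADMM, filter methods, augmented Lagrangian, block coordinate descent, global convergence

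**Mathematics Subject Classification** 90C26, 90C30, 49M37

## 1 Introduction

Consider the multiblock problem

$$\min_x\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and nonempty closed boxes $\mathcal X_i$, possibly unbounded. Baraldi, Leyffer, and Wild [1] solve (1) by block descent on an augmented Lagrangian, with a filter deciding when to update the multipliers. Their main result [1, Theorem 3.1] classifies the limits as Karush–Kuhn–Tucker (KKT) points, Fritz John (FJ) points, or minimizers of the constraint violation.

We make three contributions: (1) we reduce the convergence argument to three short lemmas; (2) we show that a bounded penalty parameter forces the multipliers to converge, with no constraint qualification; and (3) we correct the theorem where it fails.

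The failure is in its second case, that of infinitely many restoration phases. There the assertion about *every* limit point has a counterexample, so the printed statement cannot be proved in full. We prove the subsequence form described in the list of outcomes in [1, Section 3], under conditions given in Remark 2.1 and Theorem 3.1. The other conclusions are retained.

### 1.1 Background

Filters are due to Fletcher and Leyffer [6], and the fact that a sloping filter drives the violation to zero is standard [3, 7]. The closest earlier analysis is that of Leyffer and Vanaret [10]. The argument in [1] imports their Lemmas 2–7, which draw on Friedlander's thesis [8], and adds block decrease estimates based on angle conditions. We invoke none of these results.

Several of our ingredients are nevertheless known. Weighing primal descent against the increase caused by a multiplier update is the idea of [10, Lemma 6]. Showing that multipliers grow more slowly than the penalty parameter is a classical strategy [4], as is normalizing them to obtain an FJ point. A related count of filter entries over geometric levels appears in Dimou's complexity analysis [5]. Our block estimates adapt arguments from [2, 9, 12]. We have not seen the cubic inequality of Lemma 3.1, or its use in Lemma 3.2, elsewhere.

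### 1.2 Notation

Norms are Euclidean, and $\nabla c(x)\in\mathbb R^{n\times m}$. The letter $C$ denotes a positive constant that may change between occurrences and may depend on the run, but not on iteration indices. For $x\in\mathcal X$, let

$$r(x,g):=\|\operatorname{proj}_{\mathcal X}(x-g)-x\|.$$

This function is continuous and is 1-Lipschitz in $g$. It vanishes exactly when $-g$ is normal to $\mathcal X$ at $x$. For $d(t):=\operatorname{proj}_{\mathcal X}(x-tg)-x$ and $t>0$,

$$-g^Td(t)\ge\|d(t)\|^2/t, \tag{2a}$$

$$\|d(t)\|\text{ and }-g^Td(t)\text{ are nondecreasing},\qquad \|d(t)\|/t\text{ is nonincreasing}. \tag{2b}$$

Indeed, coordinate $q$ moves against $g_q$ by $\min(t|g_q|,\delta_q)$, where $\delta_q\in[0,\infty]$ is the distance to the relevant bound.

### 1.3 Roadmap

Section 2 specifies the algorithm, and Section 3 proves the theorem. Section 4 verifies the step assumptions for block methods. Section 5 gives two counterexamples to the printed statement.

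## 2 The Augmented Lagrangian Filter

Outer iteration $k$ uses the augmented Lagrangian and multiplier update

$$F_k(x):=f(x)-(y^k)^Tc(x)+\tfrac{\rho_k}{2}\|c(x)\|^2,\qquad y^{k+1}=y^k-\rho_kc(x^{k+1}). \tag{3}$$

### 2.1 Optimality and Filter Acceptance

Define the violation and the first-order error by

$$\eta(x):=\|c(x)\|,\qquad \omega(x,y):=r\big(x,\nabla f(x)-\nabla c(x)y\big),$$

and write $\eta_k,\omega_k$ for their values at $(x^k,y^k)$.

A feasible $x$ is an *FJ point* if $r(x,\lambda\nabla f(x)-\nabla c(x)v)=0$ for some $(\lambda,v)\ne0$ with $\lambda\ge0$. It is a *KKT point* if one can take $\lambda=1$. The linear independence constraint qualification (LICQ), for the equalities and active bounds, excludes $\lambda=0$. Thus an FJ point satisfying LICQ is a KKT point.

**Definition 2.1 (Filter and Acceptance)** Fix $\beta,\gamma\in(0,1)$. The filter $\mathcal F_k$ consists of the pairs $(\eta_l,\omega_l)$ with $l\le k$ and $\eta_l>0$. A point $z\in\mathcal X$ is *acceptable* if, for each of these pairs,

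$$\eta(z)\le\beta\eta_l\quad\text{or}\quad r(z,\nabla F_k(z))\le\omega_l-\gamma\eta(z). \tag{4}$$

Deleting dominated pairs does not change this test. By (3), $r(x^{k+1},\nabla F_k(x^{k+1}))=\omega_{k+1}$.

### 2.2 The ADMM-Filter Algorithm

An unacceptable trial point $z$ triggers restoration if either

$$\eta(z)\ge\beta U_k, \tag{5a}$$

or

$$r(z,\nabla F_k(z))\le\epsilon_k\quad\text{and}\quad\eta(z)\ge\beta\eta_{\min}. \tag{5b}$$

Here $\epsilon_k>0$, and we take $\eta_{\min}$ to be the least violation in $\mathcal F_k$. The bound $U_k$ is either a fixed positive number or $\max(\omega_l/\gamma,\beta\eta_l)$ for some filter entry, as in [1, Section 5.1].

**Algorithm 1 (ADMM-Filter).** Given $x^0\in\mathcal X$, $y^0$, $\rho_0>0$, and $\zeta>1$, repeat for $k=0,1,\dots$:

1. If $\eta_k=\omega_k=0$, stop.
2. From $z^0=x^k$, take block steps $z^1,z^2,\dots$ on $F_k$ until some $z^j$, $j\ge1$, is acceptable or satisfies (5a) or (5b). Call it $\hat z^k$.
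3. If $\hat z^k$ is acceptable, set $x^{k+1}=\hat z^k$ and $\rho_{k+1}=\rho_k$.
4. Otherwise call restoration. If it finds an acceptable point, take that point as $x^{k+1}$ and choose $\rho_{k+1}\ge\zeta\rho_k$. If not, it converges to a minimizer of $\eta$ on $\mathcal X$, and the algorithm ends.
5. Update the multipliers by (3).

The penalty rule of [1] is covered by $\zeta=1.1$. To measure decrease, put

$$s_k:=1+\rho_k+\|y^k\|,\qquad \chi_k:=r\big(x^k,\nabla F_k(x^k)/s_k\big).$$

**Step Assumption 2.1** *Inner steps stay in $\mathcal X$ and never increase $F_k$. Any infinite bounded inner sequence satisfies $\liminf_j r(z^j,\nabla F_k(z^j))=0$. For some $\sigma>0$ independent of $k$, the first step satisfies*

$$F_k(x^k)-F_k(z^1)\ge\sigma s_k\chi_k^2. \tag{6}$$

Except in Lemma 3.3, we need only the weaker inequality

$$F_k(x^k)-F_k(z^1)\ge\sigma\chi_k^2. \tag{7}$$

*Remark 2.1* Three points of comparison with [1] matter.

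(a) *Decrease.* Condition (13) of [1] is

$$F_k(x^k)-F_k(z^1)\ge\sigma\, r(x^k,\nabla F_k(x^k)). \tag{8}$$

No method can guarantee this, since $x^2/2$ cannot be reduced by $\sigma|x|$ when $0<|x|<2\sigma$. When (8) does hold, it implies (7) with another $\sigma$, because $\chi_k\le r(x^k,\nabla F_k(x^k))$ and Lemma 3.1 makes $\chi_k$ bounded. If $\mathcal X=\mathbb R^n$, it also implies (6).

(b) *Order of tests.* We restore only at unacceptable points, following the prose of [1, Section 2.2]. The pseudocode there omits this restriction, without which even the subsequence conclusion fails (Section 5.2).

(c) *Tolerances.* In [1], one symbol $\epsilon$ serves for both stopping and switching, while the theorem treats stopping as exact. We stop exactly and let the switching tolerance vary. Lemma 3.3 also gives a conclusion for a fixed tolerance.

## 3 Global Convergence Proof

**Problem Assumption 3.1** *The functions $f$ and $c$ are $C^2$, and $\|c(x)\|\to\infty$ as $\|x\|\to\infty$.*

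For an unbounded penalty parameter we also use

$$\inf_{x\in\mathcal X}\big(f(x)+\bar\rho\,\eta(x)^2\big)>-\infty\quad\text{for some }\bar\rho\ge0. \tag{9}$$

This holds as soon as one subproblem $\min_{\mathcal X}F_k$ has a solution, which is implicit in [1, Section 2].

**Theorem 3.1** *Under Problem Assumption 3.1 and Step Assumption 2.1, every inner loop is finite. Either Algorithm 1 stops at a KKT point, or one of the following holds.*

1. *The run is infinite and the penalty parameter is updated finitely often. Then $y^k$ converges to some $y^*$, and every limit point of the bounded sequence $(x^k)$ is a KKT point with multiplier $y^*$.*
2. *Restoration occurs infinitely often. Then $(x^k)$ is bounded and all its limit points are feasible. If (9) holds and $\epsilon_k\to0$, a subsequence converges to an FJ point, which is a KKT point if it satisfies LICQ.*
3. *A restoration phase converges to a minimizer of the constraint violation.*

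The next three lemmas concern an infinite run. Put $S_N:=1+\sum_{k\le N}\eta_k$.

**Lemma 3.1 (Filter Inequality)** *We have $\eta_k\to0$, so $(x^k)$ is bounded and its limit points are feasible. Moreover,*

$$S_N^3\le C\Big(1+\sum_{k\le N}\omega_k^2\Big)\qquad\text{for all }N. \tag{10}$$

*Proof* We may assume that some $\eta_l$ is positive. For the first such $l$, (4) bounds every $\eta_k$ by $t_0:=\max(\eta_l,\omega_l/\gamma)$. Set $t_b:=\beta^bt_0$, and divide the indices with $\eta_k>0$ into the bands $I_b:=\{k:\beta t_b<\eta_k\le t_b\}$, $b\ge0$.

If $l<k$ lie in the same band, the first alternative in (4) fails, so $\gamma\eta_k\le\omega_l-\omega_k$. Telescoping over consecutive elements of any nonempty $I\subseteq I_b$ gives

$$\sum_{k\in I}\eta_k\le t_b+\omega_{\min I}/\gamma. \tag{11}$$

Thus each band is finite, and $\eta_k\to0$.

Let $M:=(1+\sum_{k\le N}\omega_k^2)^{1/3}\ge1$. The indices $k\le N$ with $\omega_k^2>M^2\eta_k$ contribute at most $M^3/M^2=M$ to $S_N$. Applying (11) to the remaining indices in each band, we find that they contribute at most

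$$\sum_{b\ge0}\big(t_b+M\sqrt{t_b}/\gamma\big)\le CM.$$

Hence $S_N\le CM$. □

**Lemma 3.2 (Bounded Penalty)** *If restoration occurs finitely often and (7) holds, then $\sum_k\eta_k<\infty$, $\sum_k\omega_k^2<\infty$, and $y^k$ converges.*

*Proof* For large $k$, there is no restoration and $\rho_k$ equals a constant $\rho$. Completing the square in (3) gives

$$\Phi_k:=F_{k-1}(x^k)=f(x^k)+\frac{\|y^k\|^2-\|y^{k-1}\|^2}{2\rho},\qquad F_k(x^k)=\Phi_k+\rho\eta_k^2.$$

By (7) and monotonicity of the inner steps,

$$\sigma\chi_k^2\le\Phi_k-\Phi_{k+1}+\rho\eta_k^2.$$

The nonnegative sequence $\|y^k\|^2$ cannot eventually fall by more than 1 at every step. Hence $\Phi_{N+1}$ is bounded below on an infinite set $\mathcal N$ of indices $N$. Summing, and absorbing the initial terms in $C$, gives $\sum_{k\le N}\chi_k^2\le C(1+\sum_{k\le N}\eta_k^2)$ for $N\in\mathcal N$.

The vectors $\nabla F_k(x^k)$ and $\nabla f(x^k)-\nabla c(x^k)y^k$ differ by at most $C\eta_k$. Thus (2b) yields $\omega_k\le s_k\chi_k+C\eta_k$. Also, (3) gives $s_k\le CS_N$ for $k\le N$. Together with (10), these bounds give

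$$S_N^3\le C\Big(1+\sum_{k\le N}\omega_k^2\Big)\le CS_N^2\Big(1+\sum_{k\le N}\eta_k^2\Big),\qquad N\in\mathcal N. \tag{12}$$

Divide by $S_N^2$. Since $\eta_k\to0$, we obtain $S_N\le C+\tfrac12S_N$ on $\mathcal N$. Therefore $\sum_k\eta_k<\infty$. Now (3) shows that $y^k$ converges, and the second inequality in (12) gives $\sum_k\omega_k^2<\infty$. □

These two lemmas do not use the switching rule. By Remark 2.1(a), they also apply to every infinite run of the algorithm printed in [1].

**Lemma 3.3 (Unbounded Penalty)** *Suppose that restoration occurs infinitely often and that (6) and (9) hold. If no limit point is an FJ point, then*

$$0<\liminf_k\omega_k\le\limsup_k\epsilon_k.$$

*Proof* Along any subsequence, and for any $\lambda_k\ge0$ and $v_k$,

$$r\big(x^k,\lambda_k\nabla f(x^k)-\nabla c(x^k)v_k\big)\to0\quad\Longrightarrow\quad(\lambda_k,v_k)\to0. \tag{13}$$

Otherwise, infinitely many of the pairs could be scaled down to a common positive norm. This does not increase $r$, by (2b), so a convergent subsequence would yield an FJ point. Taking $(\lambda_k,v_k)=(1,y^k)$ proves $\liminf_k\omega_k>0$.

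We next show that $u_k:=\|y^k\|/\rho_k\to0$. We have $\rho_k\to\infty$ and $|F_k|/s_k\le|f|/s_k+\eta+\eta^2/2$. Along the iterations without restoration, if there are infinitely many, (6) therefore gives

$$\sigma\chi_k^2\le\big(F_k(x^k)-F_k(x^{k+1})\big)/s_k\to0.$$

By (13), $(y^k-\rho_kc(x^k))/s_k\to0$, and hence $u_k\to0$, along these iterations. For every $k$, (3) gives

$$u_{k+1}\le(\rho_k/\rho_{k+1})(u_k+\eta_{k+1}).$$

Thus $u_{k+1}\le u_k/\zeta+o(1)$ with or without restoration, and $u_k\to0$.

Now $F_k(\hat z^k)\le F_k(x^k)$ and (9) imply

$$\Big(\frac12-\frac{\bar\rho}{\rho_k}\Big)\eta(\hat z^k)^2-u_k\,\eta(\hat z^k)\le\frac{F_k(x^k)+C}{\rho_k}\to0,$$

so $\eta(\hat z^k)\to0$. In particular, (5a) eventually fails if $U_k$ is fixed. At every late restoration iteration there is then a filter entry $l=l(k)$ with

$$0<\beta^2\eta_l\le\eta(\hat z^k),\qquad \omega_l\le\epsilon_k+\gamma\eta(\hat z^k)/\beta.$$

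Under (5a), take the entry defining $U_k$. Under (5b), take an entry for which $\hat z^k$ fails (4). The bound on $\eta_l$ forces $l(k)\to\infty$, and the bound on $\omega_l$ completes the proof. □

*Proof of Theorem 3.1* In an infinite inner loop, every trial point is unacceptable, so $\eta(z^j)>\beta\eta_{\min}$. Failure of (5a) makes the trial points bounded, and failure of (5b) gives $r(z^j,\nabla F_k(z^j))>\epsilon_k$ for all $j\ge1$. This contradicts Step Assumption 2.1.

A finite run therefore ends in step 1, at a KKT point, or in step 4, which is case 3. For an infinite run, Lemma 3.1 gives boundedness and feasibility. Case 1 follows from Lemma 3.2 and continuity of $\omega$. Case 2 follows from Lemma 3.3, whose conclusion is impossible when $\epsilon_k\to0$. □

## 4 Sufficient Decrease for Block Steps

We now verify Step Assumption 2.1. Write $G:=F_k/s_k$, and fix a compact set $B\subseteq\mathcal X$. The function $G$ is a combination of $f$, the components of $c$, and $\|c\|^2$, with coefficients of modulus at most 1. Hence some $L\ge1$, independent of $k$, bounds $\|\nabla G\|$ and $\|\nabla^2G\|$ within distance 2 of $B$.

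At $w\in\mathcal X$, define

$$d_i(\alpha):=\operatorname{proj}_{\mathcal X_i}(w_i-\alpha\nabla_iG(w))-w_i,\qquad r_i(w):=\|d_i(1)\|.$$

Put $\chi(w):=r(w,\nabla G(w))$, so that $\chi^2=\sum_ir_i^2$. Fix $\mu,\tau\in(0,1)$. An *Armijo step* in block $i$, with initial size $a\ge1$, uses the first $\alpha\in\{a,\tau a,\tau^2a,\dots\}$ for which

$$G(w)-G(w+E_id_i(\alpha))\ge-\mu\nabla_iG(w)^Td_i(\alpha), \tag{14}$$

where $E_i$ embeds block $i$ in $\mathbb R^n$. The unit initial step on $F_k$ used in [1] corresponds to $a=s_k$.

Suppose that $w$ is within distance 1 of $B$ and $\alpha\le(1-\mu)/L$. Then $\|d_i(\alpha)\|\le1$. By Taylor's theorem and (2a), the left side of (14) is at least $-(1-L\alpha/2)\nabla_iG(w)^Td_i(\alpha)$, so (14) holds. The accepted size is therefore at least $\alpha_0:=\tau(1-\mu)/L$. At other points, the same argument with a local constant shows that backtracking ends.

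### 4.1 Greedy Projected Gradient Descent

**Lemma 4.1** *Compute an Armijo step in each block from $z\in B$, and let $z^+$ result from the one with the largest predicted or actual decrease. Then $G(z)-G(z^+)\ge(\mu\alpha_0/p)\chi(z)^2$.*

*Proof* By (2), the predicted decrease in block $i$ satisfies

$$-\nabla_iG(z)^Td_i(\alpha)\ge-\nabla_iG(z)^Td_i(\alpha_0)\ge\|d_i(\alpha_0)\|^2/\alpha_0\ge\alpha_0r_i(z)^2.$$

Some block has $r_i(z)^2\ge\chi(z)^2/p$. Now apply (14). □

### 4.2 Cyclic Projected Gradient Descent

The next argument follows [2, Lemma 3.3].

**Lemma 4.2** *If $z^+$ results from one cycle of Armijo steps starting at $z\in B$, then $G(z)-G(z^+)\ge(\sigma/a)\chi(z)^2$, with $\sigma>0$ independent of $k$ and $a$.*

*Proof* Let $D:=\|z^+-z\|$. By (14) and (2a), the decrease is at least $\mu D^2/a$, so it suffices to show that $\chi(z)\le CD$.

If $D\ge1$, then $\chi(z)\le L\le LD$. Otherwise, let $w$ be the point at which block $i$ is updated. Since $w_i=z_i$ and $\|w-z\|\le D<1$, we have $r_i(z)\le r_i(w)+LD$. Finally, (2b) gives $\alpha_0r_i(w)\le\|d_i(\alpha_0)\|\le\|d_i(\alpha)\|\le D$. □

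Lemma 3.1 uses no decrease condition, so we may choose $B$ to contain all outer iterates. The greedy step then satisfies (6) for any $a\ge1$. The cyclic step satisfies (6) for $a=1$ and (7) for $a=s_k$. Any step with at least as much decrease inherits these bounds.

Now suppose that an infinite, bounded, monotone inner sequence uses either rule infinitely often. Choose $B$ to contain it. Its decreases tend to zero, so $r(z^j,\nabla F_k(z^j))\le s_k\chi(z^j)\to0$ along those steps, as Step Assumption 2.1 requires. This holds for any number of blocks, with any number of exact block minimizations in between.

### 4.3 Cyclic Minimization

If only exact minimization follows the first step, some restriction is needed: Powell [11] showed that three-block minimization can cycle away from stationary points. We use the standard argument of [9, 12]. Its uniqueness hypothesis is empty for $p\le2$.

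**Lemma 4.3** *Suppose that $F_k$ has at most one minimizer in each block $i\le p-2$ whenever the other blocks are fixed. Then every infinite bounded sequence of exact minimization cycles satisfies $\liminf_jr(z^j,\nabla F_k(z^j))=0$.*

*Proof* Along a subsequence, the $p+1$ successive points of a cycle converge to $w^0,\dots,w^p$. By monotonicity, $F_k$ has the same value at all these limits. By continuity, $w^i$ minimizes in block $i$ for $i\ge1$. Also, $w^0$ minimizes in block $p$, since it is a limit of endpoints of preceding cycles.

The point $w^{i-1}$ differs from $w^i$ only in block $i$, so it too minimizes in that block. Uniqueness gives $w^i=w^0$ for $i\le p-2$. Hence $w^0$ minimizes in every block, and $r(w^0,\nabla F_k(w^0))=0$. □

## 5 Counterexamples for an Unbounded Penalty

### 5.1 A Nonstationary Limit Point

Take $\mathcal X=\mathbb R^2$ and

$$f(x)=x_1,\qquad c(x)=x_2^2-x_1^3(1-x_1)^3.$$

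Problem Assumption 3.1 and (9) hold. There is no KKT point: $\nabla f=y\nabla c$ forces $x_2=0$, and feasibility then forces $x_1\in\{0,1\}$, where $\nabla c=0$. The point $\bar x=(1/2,1/8)$ is feasible, hence always acceptable. It satisfies LICQ because $\nabla c(\bar x)=(0,1/4)$.

Let restoration always return $\bar x$. Finite termination and case 1 are impossible, so restoration occurs infinitely often. Thus $\bar x$ is a limit point that satisfies LICQ and is not a KKT point. The same reasoning applies to any infinite run of the algorithm in [1] with this restoration rule.

### 5.2 Restoration at Acceptable Points

Take $\mathcal X=[0,1]\times[-1,1]$, $f(x)=x_1+x_2$, and $c(x)=x_2$ near $\mathcal X$, with $c$ extended to satisfy Problem Assumption 3.1. Suppose that (5b) triggers restoration even at acceptable points. We claim that

$$x^k=(1,t_k),\qquad t_k=\tfrac12(\beta/4)^k,\qquad \rho_k=2(1.1)^k,\qquad y^0=0$$

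is then a possible run.

Since $\sum_k\rho_kt_{k+1}<1$, we have $y^k\in[-1,0]$. Let the first inner step go to $z=(0,-(1-y^k)/\rho_k)$, the minimizer of $F_k$ on $\mathcal X$. This step satisfies (6) by Lemma 4.1. Its decrease is at least 1 and $\operatorname{diam}\mathcal X<3$, so it also satisfies (8) with $\sigma=1/3$.

At $z$, the first-order error is zero and $\eta(z)\ge1/\rho_k\ge t_k=\eta_{\min}$. Hence (5b) holds for every tolerance. Restoration may return $x^{k+1}$, which is acceptable because $t_{k+1}\le\beta t_k$. Since $\eta(z)\le1$, the penalty rule of [1] gives the factor $1.1$.

The entire sequence converges to $(1,0)$, which satisfies LICQ and is not a KKT point.

## 6 Conclusion

With a bounded penalty parameter, the filter inequality (10) makes the violations summable, so the multipliers converge and every limit point is a KKT point. With an unbounded parameter, the freedom allowed in restoration rules out a stationarity claim for every limit point, but an FJ limit point exists under the conditions of Theorem 3.1. That last conclusion uses (6). We have not proved it for cyclic projected gradient steps with unit initial size on $F_k$, or for steps satisfying only (8) in the presence of bounds.
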